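# Sketching Chatterjee's Rank Correlation Between Partially Overlapping Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two users have each ranked $n$ items, with a fraction at least $p$ in common. Kendall's Tau on the common items can be estimated from min-wise sketches whose number of entries does not depend on $n$. We ask what it costs to estimate how well one ranking *predicts* the other, as measured by Chatterjee's rank correlation. Fix $p\in(0,1]$ and an additive accuracy $0<\epsilon<3/4$, outside a sequence of exceptional values tending to zero. We show that, for worst-case rankings and with shared randomness, the optimal sketch size is $\Theta(n^{1-1/d})$ bits for an *integer* $d\ge2$. For $\epsilon<1/32$, this integer is of order $1+\sqrt{(1-p)/(p\epsilon)}$. Identical item sets need $\Theta(\sqrt n)$ bits at every fixed accuracy below $3/4$, whereas for every $p<1$ the exponent tends to 1 as $\epsilon\to0$.

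## 1 Introduction

A collaborative filtering system uses the opinions of one user to predict those of another. Bachrach, Herbrich and Porat [2] showed that it can compare users without storing their rankings. It keeps a few hashed items and their ranks for each user, and these suffice to estimate Kendall's Tau whenever two users have enough items in common.

Kendall's Tau measures agreement, but prediction does not require agreement. If Bob likes exactly the items at the two ends of Alice's list, her ranking may determine his while their Tau is near zero. Chatterjee's coefficient [6] was designed to detect such dependence. We ask whether it can be sketched too, and how the answer depends on the overlap.

Consider Alice and Bob, whose rankings $a$ and $b$ are ordered lists of $n$ distinct items each, from a universe $U$ with $|U|\ge 2n$. If they have $m$ common items, their *proportional intersection* (PI) is $m/n$. List the common items in Alice's order, and let $R_j\in\{1,\dots,m\}$ be Bob's rank of the $j$'th one among the common items.

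**Definition 1.** *Chatterjee's rank correlation of $a$ and $b$ is*
$$\xi(a,b)=1-\frac{3\sum_{j<m}|R_{j+1}-R_j|}{m^2-1}.$$

The sum is at most $2\sum_j|R_j-\frac{m+1}2|\le m^2/2$. Thus $-\frac12-o(1)\le\xi\le1$, and any accuracy above $3/4$ is achieved by always answering $1/4$.

**Definition 2.** *A sketching framework with overlap $p$ and accuracy $\epsilon$ maps each ranking to a bit string, using shared randomness. For every ordered pair $a,b$ with PI at least $p$, a decoder that sees the two strings and the randomness must estimate $\xi(a,b)$ within $\epsilon$, with probability at least $2/3$. We denote by $s(n,p,\epsilon)$ the least possible worst-case string length.*

The median of $O(\log\frac1\delta)$ copies has confidence $1-\delta$. Throughout, $p$ and $\epsilon$ are fixed while $n\to\infty$, and the constants in bounds on $s$ may depend on them.

We show that the sketch size follows a staircase. There are thresholds $\epsilon_1(p)\ge\epsilon_2(p)\ge\cdots$ such that
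$$s(n,p,\epsilon)=\Theta(n^{1-1/d})\qquad\text{when }\epsilon_d(p)<\epsilon<\epsilon_{d-1}(p).$$
For $d\ge2$, the threshold $\epsilon_d(p)$ is within absolute constant factors of $\min\{1,\frac{1-p}{pd^2}\}$. So the overlap, which only affects a multiplicative factor in [2], here controls the exponent of $n$. The lower bound covers all sketches. The sketch of [2], with fully random hashes and a different decoder, matches it up to the cost of writing down an item and its rank.

The overlap matters because Alice does not know which of her items are consecutive *among the common items*. That depends on Bob missing every item between them. A sketch of size $n^{1-1/d}$ can inspect $d$ nearby items together, and this turns out to handle gaps of length about $d^2$.

## 2 Sketches for Approximating Chatterjee's Correlation

We first recall the sketch of [2]. Each of several shared hash functions orders the universe. For each hash, a user stores her minimal item and its rank in her list. When two users store the same item, it is a random common item with both ranks known.

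Isolated random items do not reveal $\xi$, so we look at short blocks of Alice's list. Section 2.1 defines the thresholds through such blocks. Sections 2.2 and 2.3 show that they govern the sketch size, and Section 2.4 estimates them.

### 2.1 From Rankings To Sources

For even $N$, let $\Sigma_N=\{*,1,\dots,N\}$. A star will represent an item Bob has not ranked. A *numeric* letter will represent a coarse position in his list.

**Definition 3 (Sources).** *A source of order $N$ is a distribution $\mu$ on $\Sigma_N^N$ in which the expected number $c(k)$ of occurrences of each numeric letter $k$ is at most 2, and whose density $\rho=\sum_kc(k)/N$ is positive. Let $F(k)=(c(1)+\dots+c(k))/(\rho N)$. If deleting the stars from a word $w$ leaves $u_1u_2\cdots$, let $V(w)=\sum_j|F(u_{j+1})-F(u_j)|$. The value of $\mu$ is*
$$\xi(\mu)=1-\frac{3\,\mathrm E_\mu V}{\rho N}.$$

The sources of order $N$ and density at least $p$ form a compact set, on which the value is continuous. Two distributions on words are *$d$-wise indistinguishable* if they have the same marginal on every set of at most $d$ positions. For $d\ge1$, two such sources share $\rho$, $F$ and $V$.

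**Definition 4 (Thresholds).** *Let $\epsilon_{d,N}(p)$ be the maximum of $\frac12|\xi(\mu)-\xi(\nu)|$ over $d$-wise indistinguishable sources of order $N$ and density at least $p$. Let $\epsilon_d(p)=\limsup_{N\to\infty}\epsilon_{d,N}(p)$.*

The thresholds are nonincreasing in $d$.

A *coding* of $a,b$ gives each common item a numeric letter, so that the letters are nondecreasing along Bob's ranking. Alice's other items get stars. Read the letters in Alice's order and cut them into $B=\lfloor n/N\rfloor$ blocks of length $N$, ignoring the remainder. The *block distribution* $\hat\mu$ is the distribution of a uniformly chosen block.

**Lemma 1 (Blocks Determine The Correlation).** *Fix $N$ and $p$. Let $\hat\mu$ be the block distribution of a coding of $a,b$, and let $\mu$ be a source of order $N$ and density at least $p$. If $1/n+\|\hat\mu-\mu\|_1$ is small enough in terms of $N$ and $p$, then $|\xi(a,b)-\xi(\mu)|\le 10/(pN)$.*

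*Proof.* Write $o(1)$ for terms that vanish uniformly with $1/n+\|\hat\mu-\mu\|_1$. There are $B(c(k)+o(1))$ common items with letter $k$, so $m=B(\rho N+o(1))$. The normalized rank $R_j/m$ of such an item lies between $F(k)-\frac2{pN}-o(1)$ and $F(k)+o(1)$. Hence each $|R_{j+1}-R_j|/m$ is within $\frac2{pN}+o(1)$ of the corresponding jump of $F$.

At most $B+N$ consecutive pairs of common items fail to lie in one block, and each has a jump of at most 1. Therefore
$$\left|\frac1{m^2}\sum_{j<m}|R_{j+1}-R_j|-\frac{\mathrm E_\mu V}{\rho N}\right|\le\frac3{pN}+o(1).$$
Multiplying by 3 gives the claim. ∎

### 2.2 Sketches That Read $d$ Letters Of A Block

**Theorem 1 (Upper Bound).** *If $d\ge2$ and $\epsilon>\epsilon_d(p)$, then $s(n,p,\epsilon)=O(n^{1-1/d})$.*

*Proof.* Put $\eta=(\epsilon-\epsilon_d(p))/3$. Fix an even $N\ge d$ with $\epsilon_{d,N}(p)\le\epsilon_d(p)+\eta$ and $10/(pN)\le\eta$.

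Bob gives the letter $\lceil iN/n\rceil$ to the $i$'th item of his list. This defines a coding that uses each numeric letter at most $\lceil n/N\rceil$ times. Fill Alice's incomplete last block, if there is one, with the letter $N$, and let $\mu$ be the distribution of the resulting $\lceil n/N\rceil$ blocks. For large $n$ it is a source of density at least $p$, and $\|\mu-\hat\mu\|_1=O(1/n)$. Lemma 1 gives $|\xi(a,b)-\xi(\mu)|\le\eta$.

*The decoder.* The *profile* of a distribution lists the probabilities $\Pr[w_S=u]$ for all $d$-sets $S$ of positions and all $u\in\Sigma_N^S$. By compactness there is $\beta>0$ with the following property. If two sources of order $N$ and density at least $p$ have profiles within $2\beta$ in every entry, then their values differ by at most $2\epsilon_{d,N}(p)+2\eta$.

Given an estimated profile, the decoder considers all such sources whose profiles are within $\beta$ of it. It outputs the midpoint of the range of their values. If $\mu$ is among them, the error is at most $\epsilon_{d,N}(p)+2\eta\le\epsilon$. It remains to estimate the profile of $\mu$ within $\beta$.

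*The sketches.* Choose a constant $K$ with $e^{-K}+d/K\le\beta/3$, and let
$$\theta=(K/B)^{1/d},\qquad M=\lceil K\theta n\rceil .$$
A *probe* for $S$ marks each item of $U$ independently with probability $\theta$. It also draws an independent random function $g:U\to\{1,\dots,M\}$.

- Bob stores a table of $M$ cells. A cell holds the letter of his first marked item that $g$ maps to it, or a star if there is none.
- Alice picks uniformly among her blocks whose $d$ items in positions $S$ are all marked. If there is no such block, she picks uniformly among all blocks. She stores the $g$-values of the $d$ items.

The decoder reads the $d$ cells that Alice names.

By symmetry, Alice's block is uniformly distributed. The probability that no block qualifies is $(1-K/B)^B\le e^{-K}$. Bob has $\theta n$ marked items in expectation, and $g$ is independent of the marks and of Alice's choice. So the probability that one of her $d$ items shares a cell with a different marked item of Bob is at most $d\theta n/M\le d/K$. Outside these two events the decoder reads the correct letters, including the stars.

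The outcome of a probe is thus within total variation distance $\beta/3$ of the marginal of $\hat\mu$ on $S$. By Hoeffding's inequality, a constant number of independent probes for each $S$ gives the whole profile of $\hat\mu$ within $2\beta/3$, with probability at least $2/3$. For large $n$, this is within $\beta$ of the profile of $\mu$.

Bob stores $O(M)=O(n^{1-1/d})$ bits and Alice stores $O(\log n)$ bits. Every user keeps both parts. ∎

**Corollary 1 (Min-Wise Sketches Suffice).** *Under the assumptions of Theorem 1, accuracy $\epsilon$ is also achievable from the sketch of [2], using $O(n^{1-1/d})$ independent uniformly random orderings of $U$ as hashes.*

*Proof.* For one hash, the smaller of the two stored items is uniform in the union of the lists. If both users store it, both ranks are known. If only Alice stores it, it is a star at a known position.

Replace each probe by $k=\lceil8\theta n\rceil$ hashes, and call the items obtained in this way marked. The decoder can now choose a qualifying block and read its letters on $S$. Given that one exists, the chosen block is uniform by symmetry.

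If the number of hashes were Poisson with mean $k/2$, the items in the union would be marked independently, each with probability at least $1-e^{-2\theta}\ge\theta$. This Poisson variable exceeds $k$ with probability $o(1)$. So the probability that no block qualifies is at most $e^{-K}+o(1)\le\beta/3$, as required. ∎

### 2.3 From Indistinguishable Sources To Lower Bounds

We use the following result of Verbin and Yu [13].

**Theorem 2 (Boolean Hidden Hypermatching).** *Fix $t\ge2$, and let $q$ be even. A sender holds $x\in\{0,1\}^{qt}$. A receiver holds a partition of the coordinates into $q$ sets $e$ of size $t$, and a bit $y_e$ for each set. They are promised that $y_e\oplus\bigoplus_{v\in e}x_v$ is the same bit $\gamma$ for all $e$. Every randomized one-way protocol that finds $\gamma$ with probability at least $3/4$ sends $\Omega((qt)^{1-1/t})$ bits, even with shared randomness.*

Our sources need not resemble parities, but their difference is a combination of parities. Let $\Sigma\subseteq\Sigma_N$ contain the letter 1. Take a set $S$ of positions, $u\in(\Sigma\setminus\{1\})^S$ and $z\in\{0,1\}^S$. Let $w(S,u,z)$ be the word with $u_i$ at each $i\in S$ with $z_i=1$, and with the letter 1 everywhere else. Writing $\delta_w$ for a point mass, define
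$$\chi_{S,u}=\sum_z(-1)^{|z|}\,\delta_{w(S,u,z)} .$$

**Lemma 2 (Parity Decomposition).** *If $\mu,\nu$ are $d$-wise indistinguishable distributions on $\Sigma^N$, then $\mu-\nu$ is a linear combination of the $\chi_{S,u}$ with $|S|\ge d+1$.*

*Proof.* Expanding the tensor product $\delta_w=\bigotimes_i(\delta_1-(\delta_1-\delta_{w_i}))$ gives $\delta_w=\sum_S(-1)^{|S|}\chi_{S,w_S}$, where $S$ ranges over the subsets of $\{i:w_i\ne1\}$. Hence
$$\mu-\nu=\sum_{S,u}(-1)^{|S|}\left(\Pr_\mu[w_S=u]-\Pr_\nu[w_S=u]\right)\chi_{S,u}.$$
The terms with $|S|\le d$ vanish. ∎

A *histogram* is a function $H:\Sigma^N\to\mathbb Z_{\ge0}$ with sum $B$. It defines a random pair of rankings $\mathcal D(H)$ as follows.

1. Take $H(w)$ copies of each word $w$, concatenate them in uniformly random order, and append $n-BN$ letters 1.
2. Draw a uniformly random sequence of $2n$ distinct items. The first $n$ form Alice's list and carry the letters from step 1. The others are spare.
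3. Bob lists the items with numeric letters, sorted by letter, with ties broken by a fixed order on $U$. He appends spare items, in order, until he has $n$ items.

The letters form a coding with block distribution $H/B$.

By a *test* we mean a shared-randomness procedure that accepts or rejects, given an $s$-bit sketch of Bob's ranking and all of Alice's ranking.

**Lemma 3 (One Parity Step).** *Fix $\alpha>0$ and $t=|S|\ge2$, and let $q$ be even. Suppose two histograms differ by $qt\,\chi_{S,u}$, and a test's acceptance probabilities on their random pairs differ by at least $\alpha$. Then $s=\Omega((qt)^{1-1/t})$.*

*Proof.* Let $G$ be the pointwise minimum of the two histograms. They are then $G+E_0$ and $G+E_1$, where $E_\gamma$ consists of $qt$ copies of every word $w(S,u,z)$ with $z$ of parity $\gamma$. Given an instance of Theorem 2, we generate $\mathcal D(G+E_\gamma)$ without communication. The sender plays Bob and the receiver plays Alice.

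Identify $S$ with $\mathbb Z_t$. For every coordinate $v$, position $i\in S$ and bit $c$, create $2^{t-2}$ tokens of type $(v,i,c)$. Their letter is $u_i$ if $x_v\oplus c=1$, and 1 otherwise. Bob knows these letters.

Alice enumerates each of her sets as $e=(v_i)_{i\in\mathbb Z_t}$. For every shift $j\in\mathbb Z_t$ and every $\sigma\in\{0,1\}^S$ of parity $y_e$, she forms one block. At position $i\in S$ it has an unused token of type $(v_{i+j},i,\sigma_i)$. At the other positions it has filler tokens with letter 1.

A pair $(v,i)$ determines $e$ and $j$, and exactly $2^{t-2}$ of the vectors $\sigma$ have a given $i$'th bit. So every token is used exactly once. The block spells $w(S,u,z)$ with $z_i=x_{v_{i+j}}\oplus\sigma_i$. As $\sigma$ varies, $z$ runs once through the vectors of parity $\gamma$. Alice's blocks therefore realize exactly $E_\gamma$.

She adds the blocks of $G$, shuffles all the blocks uniformly, and appends the final $n-BN$ tokens. The fillers and these additional tokens have publicly fixed letters. Shared randomness names the $n$ tokens and $n$ spare tokens by a uniformly random injection into $U$. Bob knows the name and letter of every token, so he can form his list. The resulting pair has distribution $\mathcal D(G+E_\gamma)$.

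Running the test on $O(\alpha^{-2})$ independently generated pairs reveals $\gamma$ with probability at least $3/4$. This takes $O(s/\alpha^2)$ bits from Bob, and Theorem 2 applies. ∎

**Theorem 3 (Lower Bound).** *If $d\ge1$ and $0<\epsilon<\epsilon_d(p)$, then $s(n,p,\epsilon)=\Omega(n^{1-1/(d+1)})$. This holds even if the decoder is given Alice's entire ranking.*

*Proof.* Fix an order $N$ and $d$-wise indistinguishable sources $\mu,\nu$ of density at least $p$ with
$$\xi(\mu)-\xi(\nu)>2\epsilon+\frac{20}{pN}.\tag{1}$$
Let $\Sigma=\Sigma_N$ if $p<1$, and $\Sigma=\{1,\dots,N\}$ if $p=1$. Consider the source with independent letters, each a star with probability $(1-p)/2$ and otherwise uniform. Mix the same small amount of it into $\mu$ and $\nu$. This preserves indistinguishability and (1). Now both sources give every word of $\Sigma^N$ probability at least some $\kappa>0$. If $p<1$, their density is strictly above $p$.

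By Lemma 2, $\mu-\nu=\sum_{l=1}^L\lambda_l\chi_l$, where $\lambda_l\neq0$ and $\chi_l$ involves $t_l\ge d+1$ positions. Fix an integer $J\ge2\sum_l|\lambda_l|/\kappa$. Let $q_l=\Theta(n)$ be the largest even integer not exceeding $B|\lambda_l|/(Jt_l)$.

Start from a histogram within 1 of $B\nu$ in every entry. Perform $J$ rounds, each adding $\mathrm{sign}(\lambda_l)\,q_lt_l\,\chi_l$ for $l=1,\dots,L$ in turn. Every step preserves the sum $B$. After $j$ rounds and part of the next, each entry of the current vector, divided by $B$, is within $\kappa/2+O(1/n)$ of the corresponding entry of $(1-\frac jJ)\nu+\frac jJ\mu$. So for large $n$ all these vectors are nonnegative, and hence are histograms. The last one is $B\mu+O(1)$.

For large $n$, the pairs generated by the first and last histograms have PI at least $p$. Consider the test that accepts when the decoder's answer exceeds $(\xi(\mu)+\xi(\nu))/2$. (Wherever the decoder is undefined, let it answer 0.) By Lemma 1 and (1), the test accepts with probability at most $1/3$ at the first histogram, and at least $2/3$ at the last. Some step changes this probability by at least the constant $1/(3JL)$. Lemma 3 gives $s=\Omega(n^{1-1/t_l})$ for some $l$, and $t_l\ge d+1$. ∎

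### 2.4 Overlap And Sketch Size

It remains to locate the thresholds. Put $r=(1-p)/p$.

**Lemma 4 (The First Threshold).** *For every $p$, $\epsilon_1(p)\ge3/4$.*

*Proof.* Let $\mu$ repeat one uniformly chosen numeric letter $N$ times. Its value is 1. Let $\nu$ alternate between independent uniform letters from the lower and upper halves of $\{1,\dots,N\}$, with a fair coin choosing the starting half. Each jump has mean $1/2$, so its value tends to $-1/2$. Both sources have density 1 and a uniform letter at each position. ∎

**Lemma 5 (Bridging Gaps With Few Letters).** *For $d\ge2$, $\epsilon_d(p)\le150\,r/d^2$.*

*Proof.* Let $\mu,\nu$ be $d$-wise indistinguishable sources of density $\rho\ge p$. Let $Z(w)$ count the stars of $w$, so that $\mathrm EZ=(1-\rho)N$ under both. We approximate $V$ by a sum of functions of at most $d$ letters each. Such a sum has the same expectation under $\mu$ and $\nu$.

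For $d=2$, keep only the terms of $V$ that come from adjacent positions. This loses between 0 and $Z$. Hence $|\xi(\mu)-\xi(\nu)|\le3r$, which suffices.

For $d\ge3$, let $D=\lfloor d/3\rfloor\ge d/5$. With $T_D$ the Chebyshev polynomial, define
$$\phi(x)=\frac{1-T_D(1-2x)}{2D^2x}.$$
This is a polynomial of degree $D-1$, with $\phi(0)=1$ and $0\le\phi(x)\le1/(D^2x)$ on $(0,1]$.

Consider positions $i<j$ holding numeric letters. Let $h=j-i-1$, and let $k$ be the number of numeric letters strictly between them. Give the pair the weight
$$W_{ij}=\begin{cases}1&h=0,\\ (1-k/h)\,\phi(k/h)^3&1\le h\le D^2,\\ 0&h>D^2.\end{cases}$$
Let $P(w)=\sum W_{ij}\,|F(w_i)-F(w_j)|$, summed over these pairs. For fixed $i,j$, the weight is a polynomial of degree at most $3D-2$ in $k$, and $k$ is a sum of indicators of single letters. So $P$ is a sum of functions of at most $3D\le d$ letters.

The pairs with $k=0$ are exactly those counted by $V$. They have weight 1 unless they enclose more than $D^2$ stars, which happens for at most $Z/D^2$ of them.

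A pair with $k\ge1$ and $h\le D^2$ satisfies
$$0\le W_{ij}\le\frac{h-k}{h}\left(\frac h{D^2k}\right)^3\le\frac{h-k}{D^2k^3}.$$
Here $h-k$ is the number of stars it encloses. For a given $k$, each star is enclosed by at most $k+1$ pairs. So these pairs contribute at most $\frac Z{D^2}\sum_{k\ge1}\frac{k+1}{k^3}\le 3Z/D^2$ in total.

We conclude that $-Z/D^2\le P-V\le3Z/D^2$ for every word. Therefore $|\mathrm E_\mu V-\mathrm E_\nu V|\le4(1-\rho)N/D^2$, and $\epsilon_d(p)\le6r/D^2\le150\,r/d^2$. ∎

For the converse we hide whether a gap of length $6d^2$ is empty, while putting only one common item in it on average. We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, in the form given in [10].

**Theorem 4 (Discrete Markov Inequality).** *Suppose a real polynomial $Q$ satisfies $b_1\le Q(i)\le b_2$ for $i=0,\dots,M$, and $|Q'(x)|\ge c>0$ for some $x\in[0,M]$. Then $\deg Q\ge\sqrt{cM/(c+b_2-b_1)}$.*

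**Lemma 6 (Hiding An Empty Gap).** *Let $d\ge1$ and $L=6d^2$. There are distributions $\alpha_+,\alpha_-$ on $\{0,\dots,L\}$ with mean 1, with the same first $d$ moments, and with $\alpha_-(0)-\alpha_+(0)>1/4$.*

*Proof.* Suppose a polynomial $Q$ satisfies $|Q(k)-1/k|\le1/8$ for $k=1,\dots,L$. Its values at these points lie in $[-1/8,9/8]$, and $Q(1)-Q(2)\ge1/4$. Theorem 4 gives $\deg Q\ge\sqrt{(L-1)/6}>d-1$.

By linear programming duality, there is a function $\sigma$ on $\{1,\dots,L\}$ that is orthogonal to all polynomials of degree below $d$, with $\sum_k|\sigma(k)|=1$ and $\sum_k\sigma(k)/k>1/8$. Its positive and negative parts $\sigma_\pm$ each have mass $1/2$.

Set $\alpha_\pm(k)=2\sigma_\pm(k)/k$ for $k\ge1$, and put the remaining mass at 0. For $1\le j\le d$, the $j$'th moment is $2\sum_k\sigma_\pm(k)k^{j-1}$. It is the same for both signs, and equals 1 when $j=1$. Finally, $\alpha_-(0)-\alpha_+(0)=2\sum_k\sigma(k)/k>1/4$. ∎

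**Lemma 7 (Long Gaps Cannot Be Bridged).** *For $d\ge2$, $\epsilon_d(p)\ge\frac1{32}\min\{1,r/d^2\}$.*

*Proof.* We may assume $p<1$. Let $L=6d^2$ and $g=\lceil L/r\rceil$. To form a *segment*, draw $k$ from $\alpha_\pm$. Write "low" at a uniformly random $k$-subset of $L$ positions, and stars at the others. Then append $g$ symbols "high".

The probability that $j\le d$ given positions among the first $L$ are all low is $\mathrm E\binom kj/\binom Lj$, which is the same for both signs. By inclusion–exclusion, the two kinds of segment are $d$-wise indistinguishable.

For even $M$, concatenate $M$ independent segments of the same sign, and let $N=M(L+g)$. Independently replace each low by a uniform letter from $\{1,\dots,N/2\}$, and each high by a uniform letter from the upper half. These operations preserve indistinguishability. Each numeric letter occurs at most twice in expectation, so we obtain sources $\mu_\pm$. Their density is $(1+g)/(L+g)\ge p$.

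The low letters carry the share $f=1/(1+g)$ of the mass of $F$. Up to $O(1/N)$, the mean jump of $F$ is $f/3$ between two lows, $(1-f)/3$ between two highs, and $1/2$ between a low and a high.

Let $Y$ count the lows, and let $X$ count the segments containing a low. Up to $O(1)$, the numbers of consecutive pairs of the three kinds are $Y-X$, $Mg-X$ and $2X$. Since $\mathrm EY=M$ for both signs,
$$\mathrm E_{\mu_\pm}V=\frac{Mf+Mg(1-f)}3+\frac23\,\mathrm E_{\mu_\pm}X+O(1).$$
By Lemma 6, these two expectations differ by at least $M/6-O(1)$. As $\rho N=M(1+g)$, letting $M\to\infty$ gives
$$\epsilon_d(p)\ge\frac1{4(1+g)}\ge\frac1{8+24d^2/r}\ge\frac1{32}\min\{1,r/d^2\}.\qquad∎$$

**Theorem 5 (Sketch Size For Chatterjee's Correlation).** *Fix $p\in(0,1]$ and $\epsilon\in(0,3/4)$, with $\epsilon$ different from every threshold $\epsilon_j(p)$. Let $d$ be the least index with $\epsilon_d(p)<\epsilon$. Then $d\ge2$ and*
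$$s(n,p,\epsilon)=\Theta(n^{1-1/d}).$$
*Moreover,*
$$d\le2+\sqrt{\frac{150(1-p)}{p\epsilon}},\qquad\text{and if }\epsilon<\tfrac1{32}\text{ then}\qquad d\ge\sqrt{\frac{1-p}{32p\epsilon}}.$$
*For $p=1$ there are no exceptional accuracies: $s(n,1,\epsilon)=\Theta(\sqrt n)$ for all $\epsilon\in(0,3/4)$.*

*Proof.* The index $d$ exists by Lemma 5, and $d\ge2$ by Lemma 4. Since $\epsilon_d(p)<\epsilon<\epsilon_{d-1}(p)$, Theorems 1 and 3 give the sketch size. If $d\ge3$, Lemma 5 gives $\epsilon<150\,r/(d-1)^2$, which bounds $d$ from above. If $\epsilon<1/32$, Lemma 7 gives $\epsilon>r/(32d^2)$, which bounds it from below. For $p=1$, Lemma 5 shows that every threshold after the first is zero. ∎

The cost falls entirely on the ranking being predicted. If the decoder holds Bob's full ranking, the proof of Theorem 1 shows that $O(\log n)$ bits from Alice achieve any fixed accuracy. By Theorem 3, holding Alice's full ranking does not change the order of growth in Theorem 5.

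## 3 Related Work

The model and the min-wise rank sketch are due to Bachrach, Herbrich and Porat [2], who raised the problem of other rank correlations. Fingerprints for ratings were developed further in [1]. Pagh, Stöckel and Woodruff [11] proved lower bounds for summaries of set intersections. Santos et al. [12] use coordinated samples to estimate correlations between columns after a join. Theorem 3 and Lemma 4 show that no such summary of $o(\sqrt n)$ bits has worst-case accuracy below $3/4$ for $\xi$. We know of no earlier bounds on the sketch size for $\xi$. Our question concerns two given rankings, and differs from estimating the population coefficient of [6] from independent observations.

The link between a degree $d$ and the exponent $1-1/d$ is not new. It comes from hidden matching [9] and hypermatching [13], and our probe adapts the usual birthday protocol for those problems. Doriguello and Montanaro [8] replaced parity by other Boolean functions. They proved lower bounds in terms of pure high degree, and conjectured that sign degree is the right parameter. Bun, Doriguello, Kallaugher and Voronova [4] have recently addressed that conjecture. These are the closest results to Section 2.3. Reductions from hypermatching give accuracy-dependent exponents for other problems too, such as the $n^{1-O(\epsilon)}$ bound for matching size in [5]. Our contribution is the matching upper and lower bounds for a standard rank correlation, and the determination of how overlap and accuracy set the degree.

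Several other tools are borrowed. Moving between distributions with equal marginals by small hard steps is an idea used by Chou, Golovnev, Sudan and Velusamy [7]. The duality between bounded indistinguishability and polynomial approximation is treated in [3]. The function $\phi$ is a normalized Fejér kernel, and taking its powers is classical. Lemma 6 is a discrete version of Wu and Yang's moment matching construction [14], which also starts from the difficulty of approximating $1/x$.

## 4 Conclusion

Estimating whether one ranking predicts another needs far larger sketches than estimating whether they agree. Away from the thresholds, the exponent for Chatterjee's coefficient at any accuracy below $3/4$ is one of $\frac12,\frac23,\frac34,\dots$. It stays at $\frac12$ for identical item sets. For every $p<1$, it takes infinitely many values as the accuracy improves.

Some questions remain. We located the thresholds only up to constant factors, and did not determine the exact sketch size at a threshold. We also do not know whether every $d$ occurs for each $p<1$. Finally, the constants in our sketch size bounds are large, and the analysis does not cover an overlap or accuracy that shrinks with $n$.
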